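\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\ufp}{ufp}

\title{The Bias of Shifted Floating Point Summation on Random Inputs}
\author{Claude}
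\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study shifted general summation in binary arithmetic with rounding to nearest, ties to even, and unit roundoff $u$. The $n\le 1/(4u)$ inputs are rounded from independent random variables with densities of bounded variation, and no model is imposed on the roundoffs. We show that the error contains an explicit bias, which depends on the trailing bits of the shift but not on the summation tree.

For identically distributed, mean-zero, sub-Gaussian inputs, shifted by their empirical mean and summed on a tree of height $h\le n^{1-\varepsilon}$, this bias dominates. As $n\to\infty$ with $1/u$ polynomially bounded in $n$, the error divided by $nu$ converges in distribution to an explicit series with random signs. The known probabilistic bounds, which assume mean-independent roundoffs, are then exceeded with probability tending to one, for pairwise summation by a factor of order at least $\sqrt{n/\log n}$. In the same setting, rounding the shift to a coarser grid removes the bias and reduces the error to $u\sqrt{nh}$, up to logarithmic factors.
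\end{abstract}

\section{Introduction}
Shifted summation computes $s_n=x_1+\cdots+x_n$ by subtracting a shift $c$ from each input, adding the differences, and adding $nc$ to the result. Higham and Mary \cite{HM20} proposed the sequential version, and Hallman and Ipsen \cite[Section~3]{HI21} extended it to arbitrary summation trees. If the roundoffs are mean-independent with mean zero, then with probability at least $1-(\delta+\eta)$ the forward error $e_n=\hat s_n-s_n$ satisfies \cite[Theorem~3.1]{HI23}
\begin{equation}\label{e_HI}
|e_n|\le(1+\phi)\,u\Big(s_n^2+n^2c^2+\sum_v t_v^2\Big)^{1/2}\sqrt{2\ln(2/\delta)}.
\end{equation}
Here $t_v$ runs over the shifted inputs and their exact partial sums, and $\phi\to0$ if the tree height $h$ satisfies $hu^2\ln(n/\eta)\to0$. The bound recommends a shallow tree, together with the empirical mean $c=s_n/n$, which \cite{HI21,HI23} regard as the ideal shift.

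However, $n$ of the operations in this algorithm share the operand $c$. We ask what this does to the error under rounding to nearest, when the inputs themselves are random.

To see that it matters, let the inputs be uniform on $[-1,1]$ and $c=u/4$. About half of them have modulus in $(1/2,1)$, where floating point numbers are $u$ apart. For these, $x_k-c$ is rounded back to $x_k$. They never lose the shift, yet it is added back at the end, which contributes an error of about $nu/8$. For pairwise summation, \eqref{e_HI} allows only $O(u\sqrt{n\log n})$.

The main work is to show that the later additions, whose operands carry trailing bits of $c$, do not cancel this error on any tree. After two lemmas on rounding (Section~\ref{s_prog}), we separate the bias from the remaining error (Section~\ref{s_general}), determine its size and distribution (Section~\ref{s_iid}), and remove it (Section~\ref{s_repair}).

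\subsection{Contributions}
All results are for rounding to nearest with ties to even, $nu\le1/4$, and a tree that does not depend on the inputs.

\paragraph{Independent inputs}
For inputs rounded from densities of bounded variation (Model~\ref{m_bv}), we write the error as the sum of an explicit bias $B(c)$, a martingale, and a remainder (Theorem~\ref{t_expr}). The bias is the same for every tree. We deduce bounds on the distance between error and bias that hold to all orders, for a fixed shift (Theorem~\ref{t_fixed}) and for all shifts in a finite set at once (Theorem~\ref{t_finite}).

\paragraph{Identically distributed inputs}
For sub-Gaussian inputs (Model~\ref{m_iid}) with mean zero and shifts near zero, the bias is close to $nu\,\beta(c/u)$, where $\beta$ is a weighted sum of the binary digits of its argument (Lemma~\ref{l_digits}). For a fixed shift this is the expected error on every tree, up to terms of order $u\sqrt n+n^2u^2$ times powers of $\log(1/u)$ (Theorem~\ref{t_mean}). For the empirical mean, $h\le n^{1-\varepsilon}$ and polynomially bounded $1/u$, we find the limit distribution of $e_n/(nu)$, and show that \eqref{e_HI} is exceeded with probability tending to one (Theorem~\ref{t_limit}).

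\paragraph{Shifts without bias}
Once $\max_k|x_k|$ is known, two more operations produce a nearby shift with $B(c)=0$. In the setting of the limit theorem, they reduce the error from order $nu$ to $u\sqrt{nh}$, up to logarithmic factors (Corollary~\ref{c_repair}).

\paragraph{Earlier work}
The bound \eqref{e_HI} is correct under its hypothesis, which stochastic rounding satisfies with $2u$ in place of $u$ \cite{CHM21}. It is known that rounding to nearest can violate this hypothesis, for instance for constant data or under stagnation \cite{HM19}. Recent analyses include a bias as a parameter of the model \cite{BD24}, or calibrate an unbiased model for summation trees against experiments \cite{Sao26}. Distributions of roundoffs are computed from those of the inputs in \cite{CDRS21}. Closest to our subject, Neal \cite{Neal15} shows with three numbers that the two-pass mean in R, a shifted sequential summation, can be less accurate than the plain mean. We know of no earlier analysis of the bias caused by a shift on random inputs.

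\subsection{Arithmetic and models for the inputs}
We use binary floating point numbers with $p$ significant bits and unbounded exponents, so $u=2^{-p}$. A power of two is a number $2^j$ with $j\in\Z$. For real $w\ne0$ let
\[
\ufp(w)\equiv2^{\lfloor\log_2|w|\rfloor},\qquad \ulp(w)\equiv2u\,\ufp(w),
\]
and let both vanish at $w=0$. For a power of two $g$, let $\rd_g(w)$ be the multiple of $g$ nearest to $w$, with ties going to the even multiple. Then $\fl(0)=0$, and for $w\neq0$
\[
\fl(w)=\rd_{\ulp(w)}(w),\qquad |\fl(w)-w|\le u\,\ufp(w)\le u|w|.
\]
Define the sawtooth function
\[
\psi_g(w)\equiv\begin{cases}0&\text{if $w$ is an odd multiple of $g/2$},\\ w-\rd_g(w)&\text{otherwise.}\end{cases}
\]
It is odd, $g$-periodic and bounded by $g/2$, and $\psi_{ug}(w)=u\,\psi_g(w/u)$. Throughout,
\[
n\ge4,\qquad nu\le1/4,\qquad \ell\equiv\lfloor\log_2n\rfloor+2,\qquad\text{so that } 4\le\ell\le p.
\]

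\begin{model}\label{m_bv}
The inputs are $x_k=\fl(X_k)$, where $X_1,\ldots,X_n$ are independent and have densities $f_k$ whose total variation on the real line is at most $V$.
\end{model}

In particular $f_k\le V/2$. The exact sum $s_n$ is that of the $x_k$, so the rounding of the $X_k$ does not count as an error.

\begin{model}\label{m_iid}
In addition to Model~\ref{m_bv}, the $X_k$ are copies of a random variable $X$ with mean $\mu\in[-1,1]$ and $\E\exp(z(X-\mu))\le\exp(z^2/2)$ for all real $z$.
\end{model}

The uniform$[-1,1]$ and normal$(0,1)$ distributions satisfy both models with $V=1$.

\subsection{Probability theory}
We use the following form of the Azuma--Hoeffding inequality.

\begin{lemma}[\cite{Hoe63,McD89}]\label{l_azuma}
Let $Z_1,\ldots,Z_m$ be martingale differences, and suppose that, conditionally on the past, $Z_i$ lies in an interval of length at most $2c_i$, where the $c_i$ are constants. Then for $0<\delta<1$, with probability at least $1-\delta$,
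\[
\Big|\sum_iZ_i\Big|\le\Big(\sum_ic_i^2\Big)^{1/2}\sqrt{2\ln(2/\delta)}.
\]
\end{lemma}

We write $Y_n=O_P(a_n)$ if $Y_n/a_n$ is bounded in probability, and $Y_n=o_P(a_n)$ if it tends to zero in probability.

\section{Rounding an arithmetic progression}\label{s_prog}
We describe how a uniform distribution on an arithmetic progression behaves under rounding (Lemma~\ref{l_round}) and under addition (Lemma~\ref{l_add}). Fix a power of two $\Delta$.

\begin{definition}
Let $g\le\Delta$ be a power of two and $\xi$ a real number. The set
\[
P=\xi+\{0,g,2g,\ldots,\Delta-g\}
\]
is a \emph{progression} with \emph{step} $g$. Let $\lambda(P)$ be the largest power of two $\lambda\le g$ with $\xi\in\lambda\Z$, or zero if there is none. The \emph{defect} of $P$ is $\Phi(P)\equiv g-\lambda(P)$.
\end{definition}

Thus $\Phi(P)=0$ if $P\subset g\Z$, and $g/2\le\Phi(P)\le g$ otherwise. The defect serves as a potential: a biased rounding uses it up, and an addition does not create it.

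\begin{lemma}[Rounding]\label{l_round}
Let $w$ be uniform on a progression $P$ with step $g$ and first element $\xi$. Let $G\le\Delta/2$ be a power of two and $\rho\equiv\rd_G(w)-w$.
\begin{enumerate}
\item[(i)] Given $\rho$, the value $\rd_G(w)$ is uniform on a progression $P'$ with step at most $\max\{g,2G\}$.
\item[(ii)] For every value of $\rho$ we have $|\E\rho|+\Phi(P')\le\Phi(P)$.
\item[(iii)] If $G=g$, then $\E\rho=-\psi_g(\xi)$ and $\Phi(P')=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The error $\rho$ is an odd, $2G$-periodic function of $w$.

\emph{Case $g\ge2G$.} Here $\rho$ is constant and $P'=P+\rho$. If $\xi\in G\Z$, then $\rho=0$. Otherwise $\lambda(P)\le G/2$ and $\lambda(P')\ge G$, so $\Phi(P)-\Phi(P')\ge G/2\ge|\rho|$.

\emph{Case $g\le G$.} A value $|\rho|<G/2$ occurs exactly for those $w\in P$ with $w\equiv-\rho\pmod G$, and they form a progression with step $G$. A value $\rho=\pm G/2$ occurs exactly for those with $w\equiv-\rho\pmod{2G}$, and they form a progression with step $2G$. Adding $\rho$ moves these progressions into $G\Z$ and $2G\Z$, respectively. This proves (i) and $\Phi(P')=0$.

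Since $2G$ divides $\Delta$, the residue of $w$ modulo $2G$ is uniform on those of $\xi+g\Z$. If $\xi\in g\Z$, this distribution is symmetric and $\E\rho=0$. Now let $\xi\notin g\Z$, so that $\Phi(P)\ge g/2$. If $g=G$, then either $\rho=-\psi_g(\xi)$ is constant, or $\xi$ is an odd multiple of $g/2$ and $\rho=\pm g/2$ with equal probabilities. If $g<G$, let $\xi_0\in(0,g)$ be the residue of $\xi$ modulo $g$. Then $-\rho$ is uniform on $-G/2+\xi_0+\{0,g,\ldots,G-g\}$ and has mean $\xi_0-g/2$. In all these cases $|\E\rho|\le g/2$, and (ii) and (iii) follow.
\end{proof}

\begin{lemma}[Addition]\label{l_add}
Let $P_1$ and $P_2$ be progressions with steps $g_1\ge g_2$, and let $z\in P_1$. Then $\Phi(z+P_2)\le\Phi(P_1)+\Phi(P_2)$.
\end{lemma}

\begin{proof}
The step of $z+P_2$ is $g_2$, and $\lambda(z+P_2)\ge\min\{\lambda(P_1),\lambda(P_2)\}$. Hence its defect is at most $\max\{g_1-\lambda(P_1),\,g_2-\lambda(P_2)\}$.
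\end{proof}

The ingredients of Lemma~\ref{l_round} are classical. Trailing digits of smoothly distributed numbers are nearly uniform \cite{FG76}, moments of rounded variables oscillate with the offset of the grid \cite{Jan06}, and ties to even prevent drift \cite{RK75}. The defect is what allows us to follow these effects through a whole tree.

\section{Shifted general summation}\label{s_general}
We derive an expression for the error of Algorithm~\ref{a_shift} under Model~\ref{m_bv} (Section~\ref{s_expr}), bound its remainder (Section~\ref{s_frozen}), and deduce two probabilistic bounds (Section~\ref{s_bounds}).

\begin{algorithm}[ht]
\caption{Shifted general summation \cite[Section~3]{HI21}, with its roundings}\label{a_shift}
\begin{algorithmic}[1]
\REQUIRE Inputs $x_1,\ldots,x_n$, shift $c$, full binary tree with leaves $1,\ldots,n$
\STATE For each leaf $k$: $\ w_k=x_k-c$, $\ \hat t_k=\fl(w_k)$
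\STATE For each internal node $v$, after its children $a$ and $b$: $\ w_v=\hat t_a+\hat t_b$, $\ \hat t_v=\fl(w_v)$
\RETURN $\hat s_n=\fl(\hat t_{\mathrm{root}}+\fl(nc))$
\end{algorithmic}
\end{algorithm}

\paragraph{The tree}
Sums over $v$ range over all $2n-1$ nodes, including the leaves. We write $a\preceq v$ if $a$ lies in the subtree rooted at $v$. This subtree has $n_v$ leaves and exact sum $t_v\equiv\sum_{k\preceq v}(x_k-c)$. The parent of $v$ is $v^+$, and the root is its own parent. The tree has height $h$. The shift may be any real number.

The local errors and the error in the centered sum are
\[
\rho_v\equiv\hat t_v-w_v,\qquad d_n\equiv\hat t_{\mathrm{root}}-t_{\mathrm{root}}=\sum_v\rho_v.
\]
Since $\hat t_{\mathrm{root}}+nc=s_n+d_n$, the last two roundings give
\begin{equation}\label{e_uncenter}
|e_n-d_n|\le u\,(|s_n|+|d_n|+2n|c|).
\end{equation}

\paragraph{Envelopes}
An \emph{envelope} is a family of deterministic powers of two $M_v$ with $M_v\le M_{v^+}$. Set
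\[
M\equiv M_{\mathrm{root}},\qquad\Delta_v\equiv4uM_v,\qquad\Delta\equiv4uM,
\]
and let $\cE(c)$ be the event that $|X_k|\le M_k$ for all leaves and $|t_v|\le M_v$ for all nodes. On $\cE(c)$ we have $\ulp(X_k),\ulp(x_k)\le\Delta_k/2$, and
\begin{equation}\label{e_env}
|w_v-t_v|\le n_v\Delta_v/2,\qquad|w_v|<2M_v,\qquad\ulp(w_v)\le\Delta_v/2,\qquad|\rho_v|\le\Delta_v/4.
\end{equation}
This follows by induction from the leaves. Indeed, $w_v-t_v$ is the sum of the $2n_v-2$ local errors below $v$, which gives the first inequality. The second follows from $n_v\Delta_v/2\le M_v/2$, and it implies the other two.

\subsection{Explicit expression for the error}\label{s_expr}
The \emph{bias} is
\begin{equation}\label{e_B}
B(c)\equiv\sum_{k=1}^n\psi_{\ulp(x_k)}(c).
\end{equation}
Apart from ties, it is the error that results if each input sees the shift rounded to its own last place. The inputs that change their exponent when shifted are accounted for by
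\begin{equation}\label{e_D}
D(c)\equiv\frac32\sum_{k=1}^n\ulp(x_k)\,\one\{\ulp(x_k-c)\ne\ulp(x_k)\ \text{and}\ c\notin\ulp(x_k)\Z\}.
\end{equation}
Neither quantity depends on the tree.

Fix $c$ and an envelope. We construct a martingale by exposing information about the inputs gradually, and label each input and each node as \emph{live} or \emph{frozen}. The construction maintains the following property.
\begin{quote}
Given everything exposed so far, the values that have been produced but not yet used as operands are independent. The frozen ones are known. A live one, with index $v$, is uniform on a known progression with step at most $\Delta_v$.
\end{quote}
Let $\cB\equiv\{0\}\cup\{\pm2^j:j\in\Z\}$. The function $\ulp$ is constant on every interval that avoids $\cB$.

\paragraph{Inputs}
Divide the real line into cells $[j\Delta,(j+1)\Delta)$, and let $f_k^-$ equal the infimum of $f_k$ on each cell. Take auxiliary independent uniform$[0,1]$ variables $U_k$, and call input $k$ \emph{regular} if $U_kf_k(X_k)\le f_k^-(X_k)$. Given regularity and its cell, $X_k$ is uniform on that cell. Moreover,
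\begin{equation}\label{e_irreg}
\Prob(\text{input $k$ is not regular})=\int(f_k-f_k^-)\le V\Delta.
\end{equation}
For each $k$, expose the cell and whether the input is regular. The input is live if it is regular, its closed cell avoids $\cB$, and the value $g$ of $\ulp$ on this cell is at most $\Delta_k/2$. In this case expose $X_k$ modulo $g$. Ties have probability zero, so $x_k$ is now uniform on a progression with step $g$ contained in $g\Z$. It lies in the closed cell, so $\ulp(x_k)=g$. Any other input is frozen, and we expose $X_k$.

\paragraph{Nodes}
Visit the nodes in a fixed order, children before parents, and take two steps at each node $v$.
\begin{enumerate}
\item[(a)] If $v$ has two live operands, expose the one with the larger step, or the left one if the steps are equal. Now $w_v$ is uniform on a known progression if $v$ has a live operand, and it is known otherwise.
\item[(b)] The node is live if it has a live operand, the convex hull of this progression avoids $\cB$, and the value $G_v$ of $\ulp$ on the hull is at most $\Delta_v/2$. In this case expose $\rho_v$. Otherwise the node is frozen, and we expose $w_v$.
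\end{enumerate}
Each exposure concerns only one of the independent values, so Lemma~\ref{l_round}(i) shows that the property is maintained.

After step (a) we know whether $v$ is live. If it is, let $m_v$ be the conditional mean of $\rho_v$ at that moment. Then
\[
Z\equiv\sum_{v\text{ live}}(\rho_v-m_v)
\]
is a sum of martingale differences. Conditionally on the past, the term for $v$ lies in an interval of length $G_v\le2uM_v$. Finally, let
\[
W\equiv\sum_{v\text{ frozen}}\Delta_{v^+},
\]
where the sum is over frozen nodes.

\begin{theorem}[Explicit expression]\label{t_expr}
Under Model~\ref{m_bv}, almost surely on $\cE(c)$,
\[
|d_n-B(c)-Z|\le D(c)+\tfrac32W.
\]
\end{theorem}

\begin{proof}
We have $d_n-Z=\sum_{\text{live}}m_v+\sum_{\text{frozen}}\rho_v$. Let $\Phi_v$ be the defect of the progression of $\hat t_v$ after step (b) if $v$ is live, and $\Phi_v=0$ otherwise.

\emph{Live internal nodes.} Let $v$ have children $a$ and $b$. If both are live, Lemmas \ref{l_round}(ii) and~\ref{l_add} give $|m_v|+\Phi_v\le\Phi_a+\Phi_b$. If $a$, say, is frozen, then the defect of the progression of $w_v$ is at most its step, so $|m_v|+\Phi_v\le\Delta_v=\Delta_{a^+}$. Add these inequalities. Each node occurs at most once as a child, hence
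\begin{equation}\label{e_tele}
\sum_{v\text{ live, internal}}|m_v|\le\sum_{k\text{ live leaf}}\Phi_k+W.
\end{equation}

\emph{Live leaves.} Let $g=\ulp(x_k)$. The progression of $w_k$ has step $g$ and lies in $-c+g\Z$. The quantity
\[
|m_k-\psi_g(c)|+\Phi_k
\]
vanishes if $G_k=g$, by Lemma~\ref{l_round}(iii). By Lemma~\ref{l_round}(ii) it also vanishes if $c\in g\Z$, and it is always at most $g+g/2$. Since $G_k=\ulp(x_k-c)$, its sum over the live leaves is at most $D(c)$.

\emph{Frozen nodes.} By \eqref{e_env}, a frozen leaf has $|\rho_k-\psi_{\ulp(x_k)}(c)|\le\Delta_k/2$, and a frozen internal node has $|\rho_v|\le\Delta_v/4$. Together they contribute at most $W/2$.

Adding the three contributions proves the claim.
\end{proof}

Inequality \eqref{e_tele} is the reason why the tree does not affect the bias. Frozen nodes aside, the total drift of all the additions is limited by the defect present at the leaves, however deep the tree is.

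\subsection{Bounds for the remainder}\label{s_frozen}
We bound $W$ (Lemma~\ref{l_frozen}) and $D(c)$ (Lemma~\ref{l_D}). The first bound involves
\[
Q\equiv p\,\ell^2\,V\,u^2\,M\sum_vM_v,
\]
which is of second order in $u$, apart from the factor $p=\log_2(1/u)$.

\begin{lemma}\label{l_frozen}
Under Model~\ref{m_bv}, $\E[W\one_{\cE(c)}]\le48\,Q$. Moreover, for $0<\eta<1$, with probability at least $1-\eta$,
\[
W\one_{\cE(c)}\le96\,Q+4\ell uM\ln(\ell/\eta).
\]
\end{lemma}

\begin{proof}
\emph{A short path.} Descend from $v$ to a leaf $k=k(v)$, always choosing a child with at most half of the leaves. Read upwards, the values
\[
z_0=X_k,\quad z_1=w_k,\quad\ldots,\quad w_v
\]
along this path form a list of at most $\ell$ entries. Each difference $z_{i+1}-\fl(z_i)$ is either $-c$ or the computed value at a sibling, so it does not depend on $X_k$.

Let $A_v$ be the event that input $k$ is not regular, or that for some $i$ the value $z_i$ is within $\Delta$ of $\cB$ and $|z_0|,\ldots,|z_i|<2M$. This event depends only on the pairs $(X_j,U_j)$ with $j\preceq v$.

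If $\cE(c)$ occurs and $v$ is frozen, then $A_v$ occurs. To see this, note that on $\cE(c)$ nothing freezes because its $\ulp$ is too large. So if input $k$ is frozen, it is not regular or its closed cell meets $\cB$. If it is live, then the lowest frozen node on the path has a live operand, and the hull of its progression meets $\cB$.

\emph{Probability of $A_v$.} Condition on all $(X_j,U_j)$ with $j\ne k$. If $|z_0|,\ldots,|z_i|<2M$, then $z_i$ equals $X_k$ plus a constant plus $i\le\ell-1$ rounding errors, each at most $\Delta/4$. Hence the event for index $i$ forces a fixed translate of $X_k$ to lie within $\tau\equiv(\ell+3)\Delta/4$ of $\cB\cap[-2M,2M]$. This set has $2(p-1)$ points outside $[-\Delta,\Delta]$, so its $\tau$-neighborhood has measure at most $4(p-1)\tau+2\Delta+2\tau\le4p\tau$. With \eqref{e_irreg}, $f_k\le V/2$ and $\ell\ge4$ we obtain
\begin{equation}\label{e_Av}
\Prob\big(A_v\mid(X_j,U_j),\,j\ne k(v)\big)\le V\Delta\Big(1+\frac{p\,\ell(\ell+3)}2\Big)\le\omega\equiv p\,\ell^2V\Delta.
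\end{equation}
Since $\sum_v\Delta_{v^+}\le3\sum_v\Delta_v$, we have $\omega\sum_v\Delta_{v^+}\le48Q$. This proves the first claim.

\emph{Tail bound.} Divide the nodes into at most $\ell$ classes according to $\lfloor\log_2n_v\rfloor$, and order each class by increasing $n_v$. If $v'$ precedes $v$ in a class, then $k(v)\not\preceq v'$. Otherwise $v'$ would lie strictly below $v$ on the short path, and $n_{v'}\le n_v/2$ would put it in another class. So by \eqref{e_Av}, $A_v$ has conditional probability at most $\omega$, given the earlier events of its class.

Let $\theta_v\equiv\Delta_{v^+}/\Delta\le1$. Successive conditioning and $e^\theta-1\le2\theta$ on $[0,1]$ give, for sums over one class,
\[
\E\exp\Big(\sum\theta_v\one_{A_v}\Big)\le\exp\Big(2\omega\sum\theta_v\Big).
\]
By Markov's inequality, $\sum\theta_v\one_{A_v}\le2\omega\sum\theta_v+\ln(\ell/\eta)$ except with probability $\eta/\ell$. Add over the classes and multiply by $\Delta$.
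\end{proof}

\begin{lemma}\label{l_D}
For $\gamma\ge0$, let $\bar D(\gamma)$ be the sum of $\frac32\ulp(x_k)$ over those $k$ for which $|x_k|$ is within $\gamma$ of $\ufp(x_k)$ or of $2\ufp(x_k)$. Then $D(c)\le\bar D(\gamma)$ for all $|c|\le\gamma$. Under Model~\ref{m_bv}, for every power of two $R$,
\[
\E\big[\bar D(\gamma)\,\one\{\max\nolimits_k|X_k|\le R\}\big]\le12\,nu\,VR\,(\gamma+2uR).
\]
\end{lemma}

\begin{proof}
An input that is not counted in $\bar D(\gamma)$ keeps its $\ulp$ under a shift $|c|\le\gamma$. If input $k$ is counted and $\ufp(x_k)=2^j\le R$, then $X_k$ lies in one of four intervals of length $\gamma+2u2^j$. This has probability at most $2V(\gamma+2uR)$ and contributes $3u2^j$. Now sum over $k$ and over $2^j\le R$.
\end{proof}

\subsection{Probabilistic bounds}\label{s_bounds}
The first bound is for a shift that does not depend on the inputs.

\begin{theorem}[Fixed shift]\label{t_fixed}
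Assume Model~\ref{m_bv}, and fix a tree, a shift $c$ and an envelope. For $0<\delta,\eta<1$, with probability at least $\Prob(\cE(c))-(\delta+\eta)$,
\[
|d_n-B(c)|\le u\bigg[\Big(\sum_vt_v^2\Big)^{1/2}+6uM\Big(\sum_vn_v^2\Big)^{1/2}\bigg]\sqrt{2\ln(2/\delta)}+D(c)+\frac{72\,Q}\eta.
\]
\end{theorem}

\begin{proof}
Let $t_v^\circ$ be $t_v$ with each $x_k$ replaced by the midpoint of the cell of $X_k$, and let $\kappa_v\equiv|t_v^\circ|+n_v\Delta$. These numbers are known before the first node is visited. On $\cE(c)$ each $x_k$ lies in the closed cell of $X_k$, so $|t_v-t_v^\circ|\le n_v\Delta/2$, and \eqref{e_env} gives
\[
|w_v|\le\kappa_v\le|t_v|+\tfrac32n_v\Delta=|t_v|+6uMn_v.
\]
Let $Z'$ be the part of $Z$ that comes from live nodes with $G_v\le2u\kappa_v$. This condition is decided in step (a), so $Z'$ is again a sum of martingale differences. On $\cE(c)$ we have $Z'=Z$, because $G_v\le2u|w_v|$.

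Conditionally on the cells, Lemma~\ref{l_azuma} gives $|Z'|\le u(\sum_v\kappa_v^2)^{1/2}\sqrt{2\ln(2/\delta)}$ except with probability $\delta$. Lemma~\ref{l_frozen} and Markov's inequality give $W\one_{\cE(c)}\le48Q/\eta$ except with probability $\eta$. Insert both into Theorem~\ref{t_expr}, and apply the triangle inequality to $(\sum_v\kappa_v^2)^{1/2}$.
\end{proof}

The term with $\sum_vt_v^2$ has the same leading constant as in \eqref{e_HI}. For inputs bounded by $R$, Lemma~\ref{l_D} shows that to first order $\E D(c)$ is at most $12VR$ times $nu|c|$, a quantity that \eqref{e_HI} also contains. The first order term that has no counterpart in \eqref{e_HI} is $B(c)$.

The second bound allows the shift to be selected from a finite set after the inputs have been seen.

\begin{theorem}[Finitely many shifts]\label{t_finite}
Assume Model~\ref{m_bv}, and fix a tree, a finite set $\cC$ of shifts and an envelope. For $0<\delta,\eta<1$, with probability at least $1-(\delta+\eta)$, every $c\in\cC$ for which $\cE(c)$ occurs satisfies
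\[
|d_n-B(c)|\le u\Big(\sum_vM_v^2\Big)^{1/2}\sqrt{2\ln(2|\cC|/\delta)}+D(c)+144\,Q+6\ell uM\ln(\ell|\cC|/\eta).
\]
\end{theorem}

\begin{proof}
For each $c$, apply Lemma~\ref{l_azuma} to $Z$ with constants $uM_v$ and failure probability $\delta/|\cC|$, and the tail bound of Lemma~\ref{l_frozen} with failure probability $\eta/|\cC|$. Theorem~\ref{t_expr} and a union bound finish the proof.
\end{proof}

\section{Identically distributed inputs}\label{s_iid}
Under Model~\ref{m_iid} we replace $B(c)$ by a deterministic function (Section~\ref{s_beta}), compare the error with this function (Section~\ref{s_size}), and derive the limit distribution for the empirical mean (Section~\ref{s_limit}). The notation $a\lesssim b$ means $a\le Kb$, where $K$ depends only on $V$.

\subsection{The bias function}\label{s_beta}
Define
\begin{equation}\label{e_beta}
q_j\equiv\Prob(2^j\le|X|<2^{j+1}),\qquad\beta(\theta)\equiv\sum_{j\in\Z}q_j\,\psi_{2^{j+1}}(\theta).
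\end{equation}
The series converges uniformly, and $|\beta|\le\sum_jq_j2^j\le\E|X|\le2$. Encode the binary digits of $\theta$ as signs, with $\sigma_i(\theta)=1$ if $\lfloor\theta/2^i\rfloor$ is odd and $\sigma_i(\theta)=-1$ otherwise.

\begin{lemma}[Digit expansion]\label{l_digits}
If $\theta$ is not a dyadic rational, then
\[
\beta(\theta)=\sum_{i\in\Z}\alpha_i\,\sigma_i(\theta),\qquad\alpha_i\equiv2^{i-1}\big(\Prob(|X|\ge2^{i+1})-q_i\big).
\]
\end{lemma}

\begin{proof}
In terms of the digits $b_i=(1+\sigma_i(\theta))/2$, the residue of $\theta$ modulo $2^{j+1}$ is $\sum_{i\le j}b_i2^i$. It is rounded up exactly when $b_j=1$. Hence
\begin{equation}\label{e_saw}
\psi_{2^{j+1}}(\theta)=-2^jb_j+\sum_{i<j}2^ib_i=-2^{j-1}\sigma_j(\theta)+\sum_{i<j}2^{i-1}\sigma_i(\theta).
\end{equation}
Multiply by $q_j$ and rearrange the absolutely convergent double series.
\end{proof}

The next lemma specializes the quantities of Section~\ref{s_general} to shifts in
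\[
I\equiv\{c:\ |c-\mu|\le3\sqrt{p/n}\}.
\]

\begin{lemma}\label{l_est}
Under Model~\ref{m_iid} there are an envelope, an event $\cH$ with $\Prob(\cH)\ge1-u^4$, and a random variable $L\ge0$, such that for all $c\in I$:
\begin{enumerate}
\item[(i)] $\cH\subset\cE(c)$, $\ M\lesssim\sqrt{pn}$, $\ \sum_vM_v^2\lesssim pnh$, and $Q\lesssim p^4u^2n\sqrt{nh}$;
\item[(ii)] $D(c)+|B(c)-nu\,\beta(c/u)|\le L$, where $\E[L\one_\cH]\lesssim\sqrt p\,nu|\mu|+pu\sqrt n$;
\item[(iii)] on $\cH$, $\ |e_n-d_n|\lesssim nu|\mu|+u\sqrt{pn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $r\equiv3\sqrt p$, and let $\cH$ be the event that $|\sum_{k\preceq v}(X_k-\mu)|\le r\sqrt{n_v}$ for all $v$. The Chernoff bound and $4n\le1/u$ give $\Prob(\cH^c)\le4ne^{-9p/2}\le u^4$.

(i) On $\cH$ we have $|X_k|\le2r$ and
\[
|t_v|\le r\sqrt{n_v}+2n_vur+n_vr/\sqrt n\le3r\sqrt{n_v}.
\]
Let $M_v$ be the least power of two that is at least $3r\sqrt{n_v}$. The estimates follow from $\ell\le p$, from $\sum_vn_v\le n(h+1)$, and from $\sum_v\sqrt{n_v}\le(2n\sum_vn_v)^{1/2}$.

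(ii) Let $\gamma\equiv|\mu|+r/\sqrt n$, and let $N_j$ be the number of $k$ with $\ufp(X_k)=2^j$. Then
\[
\sum_k\psi_{\ulp(X_k)}(c)=u\sum_jN_j\,\psi_{2^{j+1}}(c/u).
\]
If $\ulp(x_k)\ne\ulp(X_k)$, then $|X_k|$ has been rounded up to a power of two, and input $k$ is counted in $\bar D(\gamma)$. So the left side differs from $B(c)$ by at most $\bar D(\gamma)$, and we can take
\[
L\equiv2\bar D(\gamma)+u\sum_j2^j|N_j-nq_j|.
\]
Bound the first term by Lemma~\ref{l_D}, with $R=M_1\lesssim\sqrt p$. The second has expectation at most $u\sqrt n\sum_j2^j\sqrt{q_j}\lesssim u\sqrt n$, because $q_j\le\min\{1,2^{-4j}\E X^4\}$.

(iii) On $\cH$ we have $|s_n|\le M+n|c|$, and $|d_n|\le2nuM\le M$ by \eqref{e_env}. Insert these bounds and $n|c|\le n|\mu|+r\sqrt n$ into \eqref{e_uncenter}.
\end{proof}

\subsection{Size of the error}\label{s_size}
We first take the expectation for a fixed shift, which eliminates the martingale.

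\begin{theorem}[Expected error]\label{t_mean}
Under Model~\ref{m_iid}, for every tree and every fixed $c\in I$,
\[
\big|\E e_n-nu\,\beta(c/u)\big|\lesssim\sqrt p\,nu|\mu|+pu\sqrt n+p^4u^2n\sqrt{nh}.
\]
\end{theorem}

\begin{proof}
Since $\E Z=0$, it suffices to bound $\E|T|$ for $T\equiv e_n-nu\beta(c/u)-Z$. On $\cH$, Theorem~\ref{t_expr} and Lemma~\ref{l_est}(ii) give $|T|\le|e_n-d_n|+L+\frac32W$. By Lemmas \ref{l_frozen} and~\ref{l_est}, $\E[|T|\one_\cH]$ obeys the stated bound.

On the whole probability space, $|\hat s_n|\le(1+u)^{n+1}(\sum_k|x_k|+2n|c|)$ and $|Z|\le2u\sum_vM_v\le M$. Hence $(\E T^2)^{1/2}\lesssim n\sqrt p$, and the Cauchy--Schwarz inequality gives $\E[|T|\one_{\cH^c}]\lesssim u^2n\sqrt p\le u\sqrt p$.
\end{proof}

Suppose that $\sqrt p\,|\mu|\ll1$ and $p^2\ll n\ll1/(p^4u)$. Since $h<n$, the right side is then small compared to $nu$ on every tree. So if $\beta(c/u)$ is bounded away from zero, no choice of tree brings $\E|e_n|$ below order $nu$.

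On shallow trees the martingale is small as well, and the bias predicts the error itself, even for a shift that depends on the inputs. Let
\[
\cC\equiv I\cap u^3\Z.
\]
This set contains all floating point numbers in $I$ of modulus at least $u^2$.

\begin{theorem}[Shifts that depend on the inputs]\label{t_uniform}
Under Model~\ref{m_iid}, for every tree and $0<\delta<1$, with probability at least $1-\delta-u^4$, all $c\in\cC$ satisfy
\[
|e_n-B(c)|+\big|e_n-nu\,\beta(c/u)\big|\lesssim\frac1\delta\Big(\sqrt p\,nu|\mu|+p^4u\sqrt{nh}\Big).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t_finite} with both failure probabilities equal to $\delta/3$. We have $\ln|\cC|\lesssim p$ and $nu\le1/4$. So by Lemma~\ref{l_est}(i), each term of that bound other than $D(c)$ is $\lesssim\delta^{-1}p^4u\sqrt{nh}$. By Markov's inequality, $L\one_\cH\le3\E[L\one_\cH]/\delta$ except with probability $\delta/3$. On $\cH$, parts (ii) and (iii) of Lemma~\ref{l_est} now give the claim.
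\end{proof}

\subsection{Limit distribution for the empirical mean}\label{s_limit}
For mean-zero inputs, the empirical mean varies on the scale $n^{-1/2}$, which is much larger than $u$. Its digits of weight near $u$ therefore behave like fair coins, and by Lemma~\ref{l_digits} these digits determine the error.

\begin{theorem}[Limit distribution]\label{t_limit}
Fix a distribution in Model~\ref{m_iid} with $\mu=0$, and constants $A>1$ and $\varepsilon>0$. Let $n\to\infty$, with precisions and trees that satisfy
\[
4n\le1/u\le n^A,\qquad h\le n^{1-\varepsilon}.
\]
Let the shift be $c=\fl(s_n/n)$, or $c=\fl(\tilde s_n/n)$, where $\tilde s_n$ is the sum computed on the same tree without a shift. Then:
\begin{enumerate}
\item[(i)] $e_n=nu\,\beta(c/u)+O_P(p^4u\sqrt{nh})$.
\item[(ii)] With independent fair signs $\sigma_i=\pm1$,
\[
\frac{e_n}{nu}\ \longrightarrow\ Y\equiv\sum_{i\in\Z}\alpha_i\sigma_i\qquad\text{in distribution},
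\]
and $Y$ has no atoms.
\item[(iii)] For fixed $\delta$ and $\eta$, the right side of \eqref{e_HI} divided by $|e_n|$ is $O_P(\sqrt{h/n})$. In particular, \eqref{e_HI} is violated with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $p\le A\log_2n$, we have $p^4u\sqrt{nh}=o(nu)$.

\emph{The shift is close to $\bar X\equiv\frac1n\sum_kX_k$.} Theorem~\ref{t_uniform} with shift zero gives $\tilde s_n-s_n=o_P(nu)$. Also $s_n/n\to0$ in probability, so the rounding error of the division is $o_P(u)$. For both shifts, therefore, $c=s_n/n+o_P(u)$.

Next, almost surely
\[
(x_k-X_k)/u=-\psi_{2\ufp(X_k)}(X_k/u).
\]
These variables are independent and bounded in modulus by $|X_k|$, so the variance of their average tends to zero. Their mean tends to zero as well. Indeed, $\psi_{2^{j+1}}$ is bounded and periodic with mean zero, so by the Riemann--Lebesgue lemma for periodic functions, the contribution of $\{\ufp(X)=2^j\}$ tends to zero as $u\to0$. It is dominated by the summable sequence $q_j2^j$. Thus
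\begin{equation}\label{e_c}
c=\bar X+o_P(u),\qquad\text{and in particular}\quad c=O_P(n^{-1/2}).
\end{equation}

\emph{Equidistribution of $\theta\equiv c/u$.} Let $\chi$ be the characteristic function of $X$. Since $X$ has a density, for every $z\ne0$
\[
\big|\E e^{\mathrm iz\bar X/u}\big|=\big|\chi\big(z/(nu)\big)\big|^n\le\Big(\sup_{|y|\ge4|z|}|\chi(y)|\Big)^n\longrightarrow0.
\]
By \eqref{e_c}, also $\E e^{\mathrm iz\theta}\to0$. So for every fixed $J$, the residue of $\theta$ modulo $2^J$ converges in distribution to a uniform variable. It follows that $\Prob(|c|<u^2)\to0$. Together with \eqref{e_c} and $p\to\infty$, this gives $\Prob(c\in\cC)\to1$. Theorem~\ref{t_uniform} now proves (i).

\emph{The limit.} Let $\beta_J$ be the part of the series \eqref{e_beta} with $|j|\le J$. It has period $2^{J+1}$ and finitely many discontinuities in a period. The digits of a uniform variable are independent and fair, so by \eqref{e_saw}, $\beta_J(\theta)$ converges in distribution to
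\[
Y_J\equiv\sum_{|j|\le J}q_j\Big(-2^{j-1}\sigma_j+\sum_{i<j}2^{i-1}\sigma_i\Big).
\]
Both $|\beta-\beta_J|$ and $|Y-Y_J|$ are at most $\sum_{|j|>J}q_j2^j$, which tends to zero with $J\to\infty$. Hence $\beta(\theta)$ converges in distribution to $Y$, and by (i) so does $e_n/(nu)$.

Since $\alpha_i/2^{i-1}\to1$ as $i\to-\infty$, for every $m$ there are $m$ nonzero coefficients, each at most a third of the previous one in modulus. Given all other signs, their $2^m$ sign patterns produce distinct values of $Y$. So no atom has mass above $2^{-m}$, which proves (ii).

\emph{Comparison with \eqref{e_HI}.} From $\E X^2\le1$ we get $\E(\sum_{k\preceq v}x_k)^2\le2n_v+2n_v^2u^2\le3n_v$. Also $n_v^2c^2\le n_v\cdot nc^2$, and $nc^2=O_P(1)$ by \eqref{e_c}. Summing over $v$ gives
\[
s_n^2+n^2c^2+\sum_vt_v^2=O_P(nh).
\]
Since $\phi\to0$, the right side of \eqref{e_HI} is $O_P(u\sqrt{nh})$. On the other hand $nu/|e_n|=O_P(1)$, because $\Prob(Y=0)=0$. This proves (iii).
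\end{proof}

\begin{example}\label{x_unif}
For uniform$[-1,1]$ inputs, $q_{-m}=2^{-m}$ for $m\ge1$, and
\[
Y=\frac12\sum_{m\ge1}\big(2^{-m}-3\cdot4^{-m}\big)\sigma_{-m}
=-\frac{\sigma_{-1}}8+\frac{\sigma_{-2}}{32}+\frac{5\,\sigma_{-3}}{128}+\cdots.
\]
The coefficients after the first are positive and add up to $1/8$. Hence $|Y|\le1/4$, and the sign of $Y$ is almost surely that of $-\sigma_{-1}$. In the limit, the sign of the error is thus decided by a single bit of the shift, the one of weight $u/2$. The variance is
\[
\E Y^2=\frac14\Big(\frac13-\frac67+\frac35\Big)=\frac2{105},
\]
so the error has typical size $0.138\,nu$.
\end{example}

\begin{remark}
Theorem~\ref{t_limit} does not cover sequential summation. For it we have determined only the expected error under a fixed shift (Theorem~\ref{t_mean}). Also, $|B(c)|\le u\sum_k|x_k|$. So if the mean of the inputs is comparable to their spread or larger, then the bias is at most of the order of the term $u|s_n|$ in \eqref{e_HI}. The loss occurs when a shift is applied to inputs that are nearly centered already.
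\end{remark}

\section{Shifts without bias}\label{s_repair}
We construct a shift with $B(c)=0$ (Lemma~\ref{l_grid}), bound the resulting error (Corollary~\ref{c_repair}), and compare it with the midrange (Remark~\ref{r_mid}). The construction is the usual extraction of leading bits \cite{ROO08}.

\begin{lemma}\label{l_grid}
Let $|c|\le\max_k|x_k|$ and $U\equiv\ufp(\max_k|x_k|)$, where the inputs are nonzero. The shift
\begin{equation}\label{e_grid}
c'\equiv\fl\big(\fl(c+6U)-6U\big)
\end{equation}
is a multiple of $8uU$, and satisfies $|c'-c|\le4uU$ and $B(c')=D(c')=0$.
\end{lemma}

\begin{proof}
Since $4U<c+6U<8U$, the first operation rounds to a multiple of $8uU$. The difference from $6U$ is such a multiple too and has modulus at most $2U$, so it is computed exactly. Every $\ulp(x_k)$ is at most $2uU$ and therefore divides $c'$. So all terms in \eqref{e_B} and \eqref{e_D} vanish.
\end{proof}

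\begin{corollary}\label{c_repair}
Under the assumptions of Theorem~\ref{t_limit}, Algorithm~\ref{a_shift} with the shift \eqref{e_grid} in place of $c$ has the error
\[
e_n=O_P\big(p^4u\sqrt{nh}\big).
\]
\end{corollary}

\begin{proof}
With probability tending to one, $|c|\le\max_k|x_k|$ and $u^2\le U\le6\sqrt p$. Then $c'\in u^3\Z$, and $c'=O_P(n^{-1/2})$ by \eqref{e_c} and Lemma~\ref{l_grid}. Hence $\Prob(c'\in\cC)\to1$. Apply Theorem~\ref{t_uniform} with $B(c')=0$.
\end{proof}

For pairwise summation in this setting, moving the shift by at most $4u\max_k|x_k|$ thus reduces the error by a factor $\sqrt n$, up to logarithms.

For a fixed shift the logarithmic loss in the leading term can be avoided. If $|X_k|\le R$ for a power of two $R$, and $c\in2uR\,\Z$, then $B(c)=D(c)=0$. Under Model~\ref{m_bv}, the leading term in Theorem~\ref{t_fixed} is then $u(\sum_vt_v^2)^{1/2}\sqrt{2\ln(2/\delta)}$, exactly what mean independence predicts for the centered sum.

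\begin{remark}\label{r_mid}
The practical shift suggested in \cite{HI21} is the midrange $c=(\min_kx_k+\max_kx_k)/2$. Suppose that the two extremes have opposite signs and the same $\ulp$, say $g$. Then $c$ is computed exactly and is a multiple of $g/2$, while $\ulp(x_k)\le g$ for all $k$. Every term of \eqref{e_B} vanishes. In this case the midrange is free of the bias that affects the empirical mean, although it may center the partial sums less well. The experiments in \cite{HI21} use the midrange and sequential summation, so they lie outside the setting of Theorem~\ref{t_limit} on both counts.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BD24} S.~Bhola and K.~Duraisamy, \emph{Bias- and variance-aware probabilistic rounding error analysis for floating-point arithmetic}, arXiv:2404.12556.
\bibitem{CHM21} M.~P. Connolly, N.~J. Higham, and T.~Mary, \emph{Stochastic rounding and its probabilistic backward error analysis}, SIAM J. Sci. Comput., 43 (2021), pp.~A566--A585.
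\bibitem{CDRS21} G.~Constantinides, F.~Dahlqvist, Z.~Rakamari\'c, and R.~Salvia, \emph{Rigorous roundoff error analysis of probabilistic floating-point computations}, in Computer Aided Verification, Springer, 2021.
\bibitem{FG76} A.~Feldstein and R.~Goodman, \emph{Convergence estimates for the distribution of trailing digits}, J. ACM, 23 (1976), pp.~287--297.
\bibitem{HI21} E.~Hallman and I.~C.~F. Ipsen, \emph{Deterministic and probabilistic error bounds for floating point summation algorithms}, arXiv:2107.01604, 2021.
\bibitem{HI23} E.~Hallman and I.~C.~F. Ipsen, \emph{Precision-aware deterministic and probabilistic error bounds for floating point summation}, Numer. Math., 155 (2023), pp.~83--119. Theorem numbers refer to arXiv:2203.15928.
\bibitem{HM19} N.~J. Higham and T.~Mary, \emph{A new approach to probabilistic rounding error analysis}, SIAM J. Sci. Comput., 41 (2019), pp.~A2815--A2835.
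\bibitem{HM20} N.~J. Higham and T.~Mary, \emph{Sharper probabilistic backward error analysis for basic linear algebra kernels with random data}, SIAM J. Sci. Comput., 42 (2020), pp.~A3427--A3446.
\bibitem{Hoe63} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.
\bibitem{Jan06} S.~Janson, \emph{Rounding of continuous random variables and oscillatory asymptotics}, Ann. Probab., 34 (2006), pp.~1807--1826.
\bibitem{McD89} C.~McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics, Cambridge University Press, 1989, pp.~148--188.
\bibitem{Neal15} R.~M. Neal, \emph{Fast exact summation using small and large superaccumulators}, arXiv:1505.05571, 2015.
\bibitem{RK75} J.~F. Reiser and D.~E. Knuth, \emph{Evading the drift in floating-point addition}, Inform. Process. Lett., 3 (1975), pp.~84--87.
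\bibitem{ROO08} S.~M. Rump, T.~Ogita, and S.~Oishi, \emph{Accurate floating-point summation part I: Faithful rounding}, SIAM J. Sci. Comput., 31 (2008), pp.~189--224.
\bibitem{Sao26} P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal, \emph{A second-moment theory for floating-point reduction trees}, arXiv:2607.18758, 2026.
\end{thebibliography}

\end{document}
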